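# Limits of Transfer for Markov Transition Matrices under Ambient and Rank Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Chai, Liu and Yan (2026) transfer a Markov chain to a larger state space by anchoring its frequency matrix to a source, denoising, and normalizing rows. We show that the gain need not reach the transition matrix. Even with an exactly known source, one new direction, no sparse edits and mixing time two, the minimax squared Frobenius risk can be of order $(r+s)p/n$. Here $r$ and $s$ are the *inherited* rank and sparsity, so this is the target-only rate. We then determine the minimax rates for both matrices, up to one logarithm, for chains with balanced stationary laws. The transition matrix $P$ pays the incremental complexity plus $\|P\|_F^2$, and its rate is free of the mixing time. The frequency matrix pays the mixing time, but not on the innovation term. The mixing-free rate is attained by searching a list of candidate stationary laws.

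**Keywords:** Transfer learning; Markov chains; low-rank-plus-sparse matrices; minimax lower bounds.

## 1 Introduction

When a dynamical system acquires new states, much of its old traffic may persist. A long record of the old system should then shorten the trajectory needed to learn the new one. Chen et al. (2026) formalize this through the frequency matrix $F=\operatorname{Diag}(\pi)P$. The target inherits the source's singular subspaces and sparse component, and adds $d$ directions and $k$ edits. Their error bound for $F$ depends on these increments, and they pass to $P$ by normalizing rows.

This paper asks **whether any estimator of the transition matrix can attain the incremental rate**. In Frobenius loss the answer is no. Suppose that even the frequencies of all inherited moves are known. Their probabilities are these frequencies divided by the stationary masses $\pi_i$, and one rank-one innovation frees all $p$ masses at once. With $n$ transitions, each mass can be learned only to relative variance $p/n$. Its error rescales an entire inherited row, at a total cost of $\|P\|_F^2\,p/n$.

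**Novelty and technical challenges.** Standard lower bounds for low-rank chains hide the singular subspaces. Ours reveals the whole inherited matrix and hides only the stationary law. The matching upper bound meets a different obstacle. The anchors describe $\operatorname{Diag}(\pi)P$, so using them requires $\pi$, and $\pi$ cannot be estimated at a mixing-free rate. We construct instead a list of $\exp\{O(\|P\|_F^2\log n)\}$ vectors, one of which is as accurate as an estimate from independent samples. Choosing from this list costs about as much as normalization already does.

**Contributions.**

- We determine the cost of one innovation for every inherited matrix (Theorem 4.1). This gives an example in which a perfect source does not improve the rate for $P$ (Corollary 5.1).
- We prove upper and lower bounds for $P$ and $F$ that match up to one logarithm (Theorems 4.2 and 4.3). For $P$ they match up to constants in a regime where transition probabilities are $O(1/\log n)$.
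- Relative to Chen et al., the bound for $P$ loses its mixing-time factor, and the normalization cost becomes additive instead of multiplicative.

### 1.1 Related Work and Our Distinction

**Structured Markov chains.** Zhang and Wang (2020) and Zhu et al. (2022) give nearly matching bounds for low-rank chains, with squared Frobenius rate $rp/n$ under regularity conditions. Chai and Fan (2024) add a sparse component. Their lower bounds do not apply once the subspaces are known. We show that the rate $rp/n$ can nevertheless survive.

**Transfer of dynamics.** Chai, Chen and Yang (2025) place the shared structure on the transition kernel itself. Sam, Chen and Yu (2024) give lower bounds for learning a transferable representation from source tasks. Our obstruction persists with an error-free source. The closest work is Chen et al. (2026), which proves upper bounds only. Its Lemma D.2 loses a factor $1+p\|P\|_{\max}$ in normalization, without determining whether any loss is necessary.

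**Mixing-free estimation.** For unstructured chains, rows can be estimated separately once they are visited often enough (Billingsley, 1961). Bensimon, Kontorovich and Wolfer (2026) avoid mixing assumptions altogether under a Rényi loss. In our model the rows are coupled through $\pi$. Our list draws on two older ideas: describing slow dynamics by a few aggregate variables (Simon and Ando, 1961), and enumerating a net of a dominant spectral subspace (Kolla, 2011; Arora, Barak and Steurer, 2010).

## 2 Problem Setup and Transfer Model

We observe a stationary trajectory $X_0,\dots,X_n$ of an ergodic chain on $[p]$. It has transition matrix $P$, stationary law $\pi$, and frequency matrix $F=\operatorname{Diag}(\pi)P$. The states in $\mathcal O=[p_1]$ are old, and those in $\mathcal N=[p]\setminus\mathcal O$ are new.

### 2.1 Anchored Frequency Matrices

The source supplies orthonormal frames $U,V\in\mathbb R^{p\times r}$ and a matrix $S_0$, all zero outside the old coordinates. Let $\mathcal A$ consist of the matrices
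$$L+S_0+H,\qquad L=\bar UA\bar V^\top,\qquad \|H\|_0\le k.$$
Here $A$ is arbitrary. The frames $\bar U=[U\ U_\Delta]$ and $\bar V=[V\ V_\Delta]$ are orthonormal, have at most $d$ added columns, and have squared row norms at most $\lambda$. This is the model of Chen et al., with $(p,r,d,k,\lambda)$ standing for their $(p_2,r_1,\delta_{r,2},\delta_{s,2},\mu^2r_2/p_2)$. Taking $r=0$ and $S_0=0$ gives the target-only model.

Let $\mathcal C$ be the class of chains with $F\in\mathcal A$, with $(1/4)$-mixing time at most the integer $\tau$, and with
$$\frac1{4p}\le\pi_i\le\frac4p,\qquad \|P\|_F^2\le\rho,\qquad \|P\|_{\max}\le\bar p.$$
The last two constraints are vacuous when $\rho=p$ and $\bar p=1$. Stationarity and the first constraint give
$$\max_j\sum_iP_{ij}\le16,\qquad \|P\|_2^2\le16. \tag{2.1}$$
We study
$$\mathcal R_P=\inf_{\widehat P}\sup_{\mathcal C}\mathbb E\|\widehat P-P\|_F^2,\qquad \mathcal R_F=\inf_{\widehat F}\sup_{\mathcal C}\mathbb E\|\widehat F-F\|_F^2.$$

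### 2.2 The Block Source

Let $p\ge2p_1$, and split $\mathcal O$ into $r$ blocks of size $b\ge5$. The *block source* has $U=V$ equal to the normalized block indicators, and
$$S_0=\frac1{4p}\sum_{i\le s}e_ie_i^\top,\qquad \lambda=\frac5b=\frac{5r}{p_1}.$$
These are the anchors of the ergodic chain on $\mathcal O$ with frequency matrix $S_0+a(UU^\top+\mathbf 1_{\mathcal O}\mathbf 1_{\mathcal O}^\top/p_1)$, where $a>0$ makes the total mass one.

## 3 Estimation Method: Anchored Projection over a List of Stationary Laws

Write $\mathsf P(Y)$ for a Frobenius-nearest point of $\mathcal A$ to $Y$. This is the constrained estimator of Chen et al.

### 3.1 Poisson Batches

Set $h=\lfloor n/2\rfloor$, $m=n/(200p)$ and $T=\lceil\log_2n\rceil$. A *batch of intensity* $m'$ takes from each state $i$ its next $\operatorname{Poisson}(m')$ unused departures from time $h$ onward. All these Poisson numbers are drawn independently. The batch is the matrix of transition counts divided by $m'$.

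We use batches $Z^{\rm pil},Z^{\rm fit},Z^{\rm val}$ of intensity $m$, and batches $Z_1,\dots,Z_T$ of intensities $m_t=\max\{512,2^{t-T}m\}$. If the trajectory contains too few departures, both estimators below return zero.

### 3.2 List-and-Validate Algorithm

**Algorithm 1 (Transition matrix).**

1. Let $K$ be a best rank-$J$ approximation of $Z^{\rm pil}$, where $J=\min\{p,\lceil64\rho\rceil\}$.
2. For $\theta$ in the range of $K^\top$, set $x_0=0$ and $x_t=\theta+(Z_t-K)^\top x_{t-1}$. As $\theta$ varies, $x_T$ ranges over a subspace $\mathcal S$ of dimension at most $J$.
3. Take a $(1/n)$-net of the radius-two Euclidean ball of $\mathcal S$, with at most $(5n)^J$ points. Clip every coordinate to $[1/(4p),4/p]$. Call the resulting list $\mathcal W$.
4. For $w\in\mathcal W$, let $\widehat P_w$ be the Frobenius projection of
$$\operatorname{Diag}(w)^{-1}\,\mathsf P\big(\operatorname{Diag}(w)Z^{\rm fit}\big)$$
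onto the stochastic matrices with entries at most $\bar p$.
5. Return as $\widehat P$ the matrix $\widehat P_w$ nearest to $Z^{\rm val}$ in Frobenius norm.

**Frequency matrix.** With $\widehat\pi=h^{-1}\sum_{t=1}^he_{X_t}$, set $\widehat F=\mathsf P(\operatorname{Diag}(\widehat\pi)Z^{\rm fit})$. Return zero if $\|\widehat\pi\|_\infty>8/p$.

These are statistical estimators. We make no claim that they run in polynomial time.

## 4 Theoretical Guarantees

**Notation and regularity.** The symbols $\lesssim$ and $\asymp$ hide universal constants, and $M_i$ is row $i$ of $M$. Define
$$\mathcal D=r\lambda+d+\min\{k,\sqrt{k\rho}\},\qquad \Lambda=1+\bar p\log n.$$
The three terms of the incremental complexity $\mathcal D$ account for inherited coefficients, innovations and edits.

Our first theorem reveals the inherited part of $F$ completely, including its coefficients.

**Theorem 4.1 (Cost of one innovation).** *Let $n\ge p\ge2p_1$. Let $G$ be any known nonnegative matrix supported on $\mathcal O\times\mathcal O$ with $G\mathbf 1=G^\top\mathbf 1\le\mathbf 1/(2p)$. Consider*
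$$F^u=G+\beta uu^\top,\qquad \beta=1-\mathbf 1^\top G\mathbf 1,$$
*where $u$ ranges over probability vectors with $\max_i|pu_i-1|\le1/8$. These chains have $1/(2p)\le\pi_i\le2/p$, mixing time at most two, and $\|P^u\|_F^2\asymp1+p^2\|G\|_F^2$. Moreover,*
$$\inf_{\widehat F}\sup_u\mathbb E\|\widehat F-F^u\|_F^2\asymp\frac1{np},\qquad \inf_{\widehat P}\sup_u\mathbb E\|\widehat P-P^u\|_F^2\asymp\frac pn\big(1+p^2\|G\|_F^2\big).$$

For example, take any low-rank source chain $P^{(1)}$ with stationary masses of order $1/p_1$, and let $G$ be the largest admissible multiple of its frequency matrix. One innovation then costs $\|P^{(1)}\|_F^2\,p/n$.

**Assumption 1 (Edits and sample size).** We have $d\ge1$, $\rho\ge1$ and $k\lambda\le1/16$. For a sufficiently large universal $C$,
$$n\ge Cp\big\{\tau\log n+\sqrt{1+k/\rho}\,\log^2n\big\}.$$

The condition on $k$ follows from Assumption 1(iii) of Chen et al.

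**Theorem 4.2 (Upper bounds).** *Under Assumption 1, for all anchors and all chains in $\mathcal C$, the estimators of Section 3 satisfy*
$$\mathbb E\|\widehat P-P\|_F^2\lesssim\Lambda\,\frac pn\,(\mathcal D+\rho), \tag{4.1}$$
$$\mathbb E\|\widehat F-F\|_F^2\lesssim\frac{\log n}{np}\Big\{\mathcal D+\tau\big(\rho\lambda+\min\{k,\rho\}\big)\Big\}. \tag{4.2}$$

**Theorem 4.3 (Matching lower bounds).** *Take the block source with $s=0$. Let $d\le r$, $16\le\rho\le r$, $\tau\ge12$ and $\bar p=1$. Suppose Assumption 1 holds and $n\ge Cp(r\lambda+d)$. Then*
$$\mathcal R_P\gtrsim\frac pn(\mathcal D+\rho),\qquad \mathcal R_F\gtrsim\frac1{np}\Big\{\mathcal D+\tau\big(\rho\lambda+\min\{k,\rho\}\big)\Big\}.$$
*The bound on $\mathcal R_P$ also holds for every $\bar p\ge\lambda$, provided $k\le\rho$ or $\bar p\ge\sqrt{\rho/k}$.*

Thus every term in Theorem 4.2 is necessary. When the last statement applies with $\bar p\lesssim1/\log n$, we obtain $\mathcal R_P\asymp(p/n)(\mathcal D+\rho)$ with no logarithmic gap. The proofs are in Appendices A and B.

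**Quantitative comparison.** The sharpest bounds available from Chen et al. combine their Theorem 4.1 with their Lemmas D.1 and D.2. For balanced chains, apart from second-order terms, they are
$$\text{for }F:\ \ \frac{\tau\log^2n}{np}(r\lambda+d+k\bar p),\qquad \text{for }P:\ \ p\bar p\cdot\frac{p\tau\log^2n}{n}(r\lambda+d+k\bar p).$$
One may always take $\rho\le p\bar p$. Hence (4.1) replaces a product by a sum and removes $\tau$. For small $\bar p$, the edit term in (4.1) can also be replaced by $k(\bar p\log n+p\log^2n/n)$; see Lemma B.2.

For $F$, the factor $\tau$ can be removed from $d$ but not from $k$. A single edit can cost $\tau$ times as much as a new latent direction.

**Estimated anchors.** Suppose the anchors come from independent data, so that $F$ may lie outside $\mathcal A$. Applying Lemma B.1(a) at the point of $\mathcal A$ nearest to $F$ adds $Cp^2\operatorname{dist}^2(F,\mathcal A)$ to (4.1) and $C\operatorname{dist}^2(F,\mathcal A)$ to (4.2). Under the assumptions of Chen et al., their Lemma B.1 bounds this squared distance by a constant times their source error $\mathcal E_{\rm src}$.

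## 5 Application to the Block Source: No Gain from a Perfect Source

Take the block source with $s\le b/80$ and $\tau\ge2$, and place no restriction on $\|P\|_F$. Let $\mathcal R_P^{\rm with}$ be the minimax risk with its anchors known, $d=1$ and $k=0$. Let $\mathcal R_P^{\rm without}$ be the minimax risk over the larger target-only class with rank budget $r+1$, sparsity budget $s$, and the same $\lambda,\tau,\bar p$.

**Corollary 5.1 (Transfer and target-only rates coincide).** *Let $\bar p=1$ and $n\ge Cp(\tau\log n+\log^2n)$. Then*
$$\frac{(r+s)p}n\lesssim\mathcal R_P^{\rm with}\le\mathcal R_P^{\rm without}\lesssim\Lambda\frac{(r+s)p}n.$$
*If $s=0$, the same holds with $\bar p=\lambda$. Both risks are then of order $rp/n$ whenever $r\log n\lesssim p_1$.*

*Proof.* Apply Theorem 4.1 with $G=UU^\top/(4p)+S_0$, for which $p^2\|G\|_F^2\ge(r+s)/16$. The innovation direction $x=(I-UU^\top)u$ satisfies
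$$\|x\|_\infty\le\frac9{8p},\qquad \|x\|_2^2\ge\frac p2\Big(\frac7{8p}\Big)^2.$$
The extended frame therefore has squared row norms at most $1/b+4/p\le\lambda$. If $s=0$, then also $\|P^u\|_{\max}\le1/(2b)+9/(8p)\le\lambda$. So the family lies in the anchored class.

In the target-only class, $P$ has rank at most $r+1+s$. By (2.1), $\|P\|_F^2\le16(r+1+s)$. Apply (4.1) with this value of $\rho$ and no anchors. ∎

**Remark 5.2 (Consequences for normalization).** Take $s=0$, $\tau=2$ and $r^2\le p_1$. By (4.2), $F$ is estimable at the rank-one rate $\log n/(np)$. For that $\widehat F$, any uniform bound
$$\mathbb E\|\widehat P-P\|_F^2\le K_0\,\pi_{\min}^{-2}\,\mathbb E\|\widehat F-F\|_F^2$$
requires $K_0\gtrsim r/\log n$, however $\widehat P$ is formed.

Corollary 5.1 of Chen et al. displays the Frobenius conversion with a universal constant, whereas their Lemma D.2 includes the factor $1+p\|P\|_{\max}$. The lemma's form is the correct one. By (A.2) below, its factor is attained in order by $\widehat F=F^{u'}$ whenever $u'-u$ is supported on $\mathcal O$. Their entrywise $\ell_1$ conversion is not affected by this example.

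**Remark 5.3 (What to anchor).** If the model were $P\in\mathcal A$, Lemmas B.1 and B.2 would give risk $O(\Lambda\mathcal Dp/n)$ for $\mathsf P(Z^{\rm fit})$. The additive term $\rho$ comes from placing the anchors on frequencies.

## 6 Conclusion

Anchoring the frequency matrix reduces the complexity of transition estimation to $\mathcal D+\|P\|_F^2$, and in general no further. Transfer helps when the inherited dynamics are diffuse. It can give nothing when they are clustered or contain large sparse entries. Unbalanced stationary laws, the remaining logarithm, and efficient computation are left open.

## A Proofs of Theorems 4.1 and 4.3

### A.1 Standard tools

**Lemma A.1 (Averages along the chain).** *For a stationary chain with mixing time at most $\tau$, let $\bar f$ be the average of $f(X_t)$ over $h$ consecutive times.*

*(a) $\operatorname{Var}(\bar f)\lesssim(\tau/h)\,\mathbb E_\pi f^2$.*

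*(b) If $0\le f\le1$ and $0\le\delta\le1$, then $\mathbb P(|\bar f-\mathbb E_\pi f|\ge\delta\,\mathbb E_\pi f)\le C\exp(-c\delta^2h\,\mathbb E_\pi f/\tau)$.*

*Proof.* The worst-case total variation distance after $t$ steps is at most $2^{-\lfloor t/\tau\rfloor}$ (Levin and Peres, 2017, Section 4.5). So $P^t-\mathbf 1\pi^\top$ has norm at most $2\cdot2^{-\lfloor t/\tau\rfloor}$ on $L^\infty(\pi)$, and at most $2$ on $L^1(\pi)$. By interpolation, its $L^2(\pi)$ norm is at most $2\cdot2^{-\lfloor t/\tau\rfloor/2}$. Summing covariances gives (a). Part (b) is the Chernoff bound of Chung et al. (2012), since the $(1/8)$-mixing time is at most $3\tau$. ∎

The next lemma is Assouad's method (Tsybakov, 2009) with weights.

**Lemma A.2 (Weighted cube).** *Let chains be indexed by $\omega\in\{\pm1\}^M$, with matrix parameters satisfying*
$$\|\vartheta^\omega-\vartheta^{\omega'}\|_F^2\ge\sum_ta_t1\{\omega_t\ne\omega_t'\},\qquad a_t\ge0.$$
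*Suppose the trajectory laws of neighboring vertices have Kullback–Leibler divergence at most $1/2$. Then every estimator of $\vartheta$ has maximal risk at least $\sum_ta_t/16$.*

*Proof.* If $\vartheta^{\widehat\omega}$ is nearest to $\widehat\vartheta$, then $\|\widehat\vartheta-\vartheta^\omega\|_F\ge\frac12\|\vartheta^{\widehat\omega}-\vartheta^\omega\|_F$. Under the uniform prior, Pinsker's inequality gives $\mathbb P(\widehat\omega_t\ne\omega_t)\ge1/4$ for each $t$. ∎

By the chain rule, the divergence between two stationary trajectory laws is
$$\mathrm{KL}(\pi\|\pi')+n\sum_i\pi_i\mathrm{KL}(P_i\|P_i')\le n\,\mathrm{KL}(F\|F')\le n\sum_{i,j}\frac{(F_{ij}-F'_{ij})^2}{F'_{ij}}. \tag{A.1}$$
We also use Doeblin's bound. If every row of $P$ dominates $a$ times one fixed distribution, the distance to stationarity after $t$ steps is at most $(1-a)^t$.

### A.2 The cost of one innovation

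*Proof of Theorem 4.1.* Put $g=G\mathbf 1$, and note that $3/4\le\beta\le1$. For any $u$ in the box $\max_i|pu_i-1|\le1/8$, define
$$\pi_i=g_i+\beta u_i,\qquad \phi_i=\beta u_i/\pi_i,\qquad R^u=\operatorname{Diag}(\pi)^{-1}G,\qquad P^u=R^u+\phi u^\top.$$
Then $1/(2p)\le\pi_i\le2/p$ and $1/2\le\phi_i\le1$. When $u$ sums to one, $P^u$ is the transition matrix of $F^u$, and Doeblin's bound gives mixing time at most two. In that case also
$$\max\{1,\ p\|G\|_F/2\}\le\|P^u\|_F\le2p\|G\|_F+2.$$

**Geometry of the family.** Let $u,u'$ lie in the box. Since $\phi_i=1-g_i/\pi_i$, we have $|\phi_i-\phi_i'|\le2p|u_i-u_i'|$. Hence
$$\|\phi u^\top-\phi'u'^\top\|_F\le5\sqrt p\,\|u-u'\|_2.$$
The row of $P^u$ at each new state equals $u^\top$, so
$$\|P^u-P^{u'}\|_F\ge\sqrt{p/2}\,\|u-u'\|_2.$$
Together these give $\|R^u-R^{u'}\|_F\le9\|P^u-P^{u'}\|_F$. Direct calculation gives
$$\|R^u-R^{u'}\|_F^2=\sum_i\frac{\beta^2(u_i-u_i')^2}{(\pi_i\pi_i')^2}\|G_i\|_2^2.$$
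Consequently,
$$\|P^u-P^{u'}\|_F^2\asymp\sum_i\big(p+p^4\|G_i\|_2^2\big)(u_i-u_i')^2,\qquad \|F^u-F^{u'}\|_F^2\lesssim\frac{\|u-u'\|_2^2}p. \tag{A.2}$$
For probability vectors the last inequality also reverses up to a constant, because $(F^u-F^{u'})\mathbf 1=\beta(u-u')$.

**Upper bounds.** Let $\widehat\pi$ be the empirical state distribution, and clip $(\widehat\pi-g)/\beta$ to the box to obtain $\widehat u$. Lemma A.1(a) gives $\mathbb E(\widehat u_i-u_i)^2\lesssim1/(np)$. Substitute this into (A.2).

**Lower bounds.** For a small constant $c$, take
$$u^\omega=\frac1p\Big(\mathbf 1+\epsilon\sum_{t\le p/2}\omega_t(e_{2t-1}-e_{2t})\Big),\qquad \epsilon^2=\frac{cp}n.$$
Every entry of $F^{u^\omega}$ is at least $1/(2p^2)$. By (A.1) and (A.2), neighbors have divergence $O(n\epsilon^2/p)\le1/2$. Lemma A.2 applies to $F$ with $a_t\asymp\epsilon^2/p^3$, and to $P$ with
$$a_t\asymp\epsilon^2\big(p^{-1}+p^2\|G_{2t-1}\|_2^2+p^2\|G_{2t}\|_2^2\big).$$
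The pairs cover all old states, so summing over $t$ proves both bounds. ∎

### A.3 The remaining terms

*Proof of Theorem 4.3.* It suffices to obtain each term from a separate subfamily of $\mathcal C$.

**Normalization.** Apply Theorem 4.1 with $G=\sqrt{\rho/r}\,UU^\top/(4p)$. Then $\|P^u\|_F\le\sqrt\rho/2+2\le\sqrt\rho$. The row-norm and entry bounds are as in the proof of Corollary 5.1. We obtain $\mathcal R_P\gtrsim\rho p/n$ and $\mathcal R_F\gtrsim1/(np)$. This also covers the term $d$ when $d=1$.

**A doubly stochastic cube.** The next three families share one calculation. Let $P^0$ be doubly stochastic. Let $E_1,\dots,E_M$ have disjoint supports and zero row and column sums. Suppose each has $q$ nonzero entries, all equal to $\pm\eta$, and that $P^0\ge\eta$ on these supports. Set
$$P^\omega=P^0+\epsilon\sum_t\omega_tE_t,\qquad \epsilon^2=\frac p{16nq\eta}.$$
If $n\ge p/(4q\eta)$, then $\epsilon\le1/2$. In that case $P^\omega$ is doubly stochastic and $P^0/2\le P^\omega\le3P^0/2$ entrywise.

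By (A.1), neighbors have divergence at most $8nq\epsilon^2\eta/p=1/2$. Each flipped sign contributes $4q\epsilon^2\eta^2=\eta p/(4n)$ to the squared distance. Since $F^\omega=P^\omega/p$, Lemma A.2 shows that any such cube in $\mathcal C$ gives
$$\mathcal R_P\gtrsim M\eta\,\frac pn,\qquad \mathcal R_F\gtrsim\frac{M\eta}{np}. \tag{A.3}$$
The same holds if some signs are frozen and $M$ counts the free ones. In all three families below, $P^\omega\ge1/(4p)$ entrywise, so the mixing time is at most five.

**Inherited coefficients.** Take
$$P^0=\frac{\mathbf 1\mathbf 1^\top}{2p}+\frac{\mathbf 1_{\mathcal O}\mathbf 1_{\mathcal O}^\top}{2p_1}+\frac{\mathbf 1_{\mathcal N}\mathbf 1_{\mathcal N}^\top}{2(p-p_1)}.$$
It uses the single innovation $\mathbf 1_{\mathcal N}$. Also $\|P^0\|_F^2=5/4$ and $\|P^0\|_{\max}\le1/p_1$, so every cube around it has $\|P^\omega\|_F^2\le\rho$ and $\|P^\omega\|_{\max}\le\lambda$.

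Pair the blocks, and let $z_a$ be the difference of the two indicators in pair $a$. Use the matrices $\eta z_az_{a'}^\top$ with $\eta=1/(2p_1)$. Then $q=4b^2$ and $M=\lfloor r/2\rfloor^2$. Both $M\eta$ and $1/(q\eta)$ are of order $r\lambda$, so (A.3) gives this term.

**Innovations.** Let $d\ge2$ and keep the same $P^0$. Let $d'$ be the largest power of two not exceeding $d-1$. Since $d'\le p/10$, it has a multiple $q_0\in[p/16,p/8]$.

Choose $2q_0$ disjoint pairs $\{i,i'\}$ of new states, with difference vectors $y_j=e_i-e_{i'}$. Choose zero-sum vectors $z_1,\dots,z_{d'}$ with disjoint supports in $\mathcal N$, each having $2q_0/d'$ nonzero entries $\pm1$. Use the matrices $\eta y_jz_a^\top$ with $\eta=1/(2p)$.

The signs form a $2q_0\times d'$ matrix $\Omega$. Freeze its first $q_0$ rows to be stacked Hadamard matrices, so that $\Omega^\top\Omega\succeq q_0I$ at every vertex. The row and column spaces of the perturbation then have orthonormal frames with squared row norms at most $d'/(2q_0)$. They are orthogonal to $U$ and $\mathbf 1_{\mathcal N}$. So there are at most $d$ innovations, and the squared row norms at new states are at most $(2+8d)/p\le\lambda$.

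Here $M=q_0d'$ and $q=4q_0/d'$. Both $M\eta$ and $1/(q\eta)$ are of order $d$, so (A.3) gives this term.

**Edits, when $k>\rho$.** Choose $M=\lfloor k/4\rfloor$ disjoint pairs $I_t=\{i,i'\}$ of new states, and set $\eta=\frac14\sqrt{\rho/k}$. Let $v$ equal $1-2\eta$ on these states and $1$ elsewhere. Take
$$P^0=\frac{vv^\top}{\mathbf 1^\top v}+\eta\sum_t\mathbf 1_{I_t}\mathbf 1_{I_t}^\top,\qquad E_t=\eta(e_i-e_{i'})(e_i-e_{i'})^\top.$$
There are at most $k$ edits. The one innovation is the normalized restriction of $v$ to $\mathcal N$, whose squared entries are at most $8/p\le\lambda$. Moreover,
$$\|P^\omega\|_F\le1+\tfrac38\sqrt\rho\le\sqrt\rho,\qquad \|P^\omega\|_{\max}\le\tfrac2p+\tfrac38\sqrt{\rho/k}\le\bar p.$$
Now $M\eta\asymp\sqrt{k\rho}$ and $1/(q\eta)=\sqrt{k/\rho}$, so (A.3) applies. When $k\le\rho$, the edit term is dominated by $\rho$ for $P$, and by the next bound for $F$.

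**Slow mixing.** Let $I_1,\dots,I_M$ be disjoint sets of size $\ell$. We use two choices: $M=\lfloor\rho/8\rfloor$ old blocks, or $M=\min\{k,\lfloor\rho/8\rfloor\}$ single new states. In both cases $\ell M\le p/16$.

Put $\alpha=3/\tau\le1/4$. Let $v$ equal $\alpha$ on these sets and $1$ elsewhere. For $\epsilon\le1/4$, define
$$Q_t=\frac{\mathbf 1_{I_t}\mathbf 1_{I_t}^\top}\ell,\qquad \Gamma^\omega=\frac{vv^\top}{\mathbf 1^\top v}+\sum_t(1+\epsilon\omega_t)Q_t,\qquad F^\omega=\frac{\Gamma^\omega}{\kappa_\omega},$$
where $\kappa_\omega=\mathbf 1^\top\Gamma^\omega\mathbf 1$.

These chains lie in $\mathcal C$:

- The row sums of $\Gamma^\omega$ lie in $[3/4,3/2]$, so the stationary law is balanced.
- The $Q_t$ are inherited in the first choice and are edits in the second. The single normalized innovation has squared entries at most $3/p$.
- We have $\|P^\omega\|_F\le\frac43(1+\frac54\sqrt M)\le\sqrt\rho$.
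- Every row dominates $(2\alpha/3)\,v^\top/\mathbf 1^\top v$, so the distance to stationarity after $\tau$ steps is at most $e^{-2}<1/4$.

Flipping $\omega_t$ changes only the rows of $P^\omega$ in $I_t$. Each such row is a mixture of the uniform law on $I_t$ and $v/\mathbf 1^\top v$, with weight $\alpha/(1+\alpha\pm\epsilon)$ on the latter. By data processing, its divergence is at most that of the two Bernoulli weights, which is $O(\alpha\epsilon^2)$. The initial laws have divergence $O(\epsilon^2\ell/p)$. The left side of (A.1) is therefore $O(n\ell\epsilon^2/(p\tau))$, and we may take $\epsilon^2=c\tau p/(n\ell)$.

The $Q_t$ are orthonormal, and $\langle Q_t,F^\omega\rangle=(1+\epsilon\omega_t+a_0)/\kappa_\omega$ for a constant $a_0\in[0,1/4]$. Also $|\kappa_\omega-\kappa_{\omega'}|\le2\epsilon\ell M\le\epsilon p/8$. If $\omega_t\ne\omega_t'$, then
$$|\langle Q_t,F^\omega-F^{\omega'}\rangle|\ge\frac{2\epsilon}{\kappa_\omega}-\frac32\,\frac{|\kappa_\omega-\kappa_{\omega'}|}{\kappa_\omega\kappa_{\omega'}}\ge\frac\epsilon p.$$
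Lemma A.2 gives $\mathcal R_F\gtrsim M\tau/(np\ell)$. The two choices yield the terms $\tau\rho\lambda$ and $\tau\min\{k,\rho\}$. ∎

With $\ell=M=1$ and $\alpha$ in place of $a_0$, the last calculation also shows that one coordinate of $\pi$ has minimax risk at least $c\tau/(np)$.

## B Proof of Theorem 4.2

### B.1 Deterministic control of the projection

Let $\psi(M)$ be the supremum of $\langle M,D\rangle/\|D\|_F$ over nonzero differences $D=L-L'$ of admissible low-rank parts. Let $\|M\|_{(2k)}$ be the Euclidean norm of the $2k$ entries of largest magnitude. Set $\Psi(M)=\psi(M)+\|M\|_{(2k)}$. These are seminorms, and $\Psi(M)\le2\|M\|_F$.

Parts (a) and (b) below follow the argument of Chen et al., which builds on the separation principle of Chai and Fan (2024). We include a proof of the form we need.

**Lemma B.1 (Projection error).** *Suppose $k\lambda\le1/16$.*

*(a) For $F\in\mathcal A$, $\|\mathsf P(F+M)-F\|_F\le3\Psi(M)$.*

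*(b) $\psi(M)^2\le\|U^\top MV\|_F^2+4d\|M\|_2^2$.*

*(c) For stochastic $P$ satisfying (2.1), $\psi(\operatorname{Diag}(x)P)^2\le17\lambda\|x\|_2^2$.*

*Proof.* Let $\bar U$ be the left frame of $L$ and $\bar V'$ the right frame of $L'$. Write $\Pi$ for orthogonal projectors. Since $(I-\Pi_{\bar U})D(I-\Pi_{\bar V'})=0$, the matrix $D$ is the orthogonal sum of $\Pi_{\bar U}D$ and $(I-\Pi_{\bar U})D\Pi_{\bar V'}$. Hence
$$\langle M,D\rangle^2\le\big(\|\bar U^\top M\|_F^2+\|M\bar V'\|_F^2\big)\|D\|_F^2. \tag{B.1}$$
Taking $M=e_ie_j^\top$ gives $\|D\|_{\max}^2\le2\lambda\|D\|_F^2$. If $\|H\|_0\le2k$, it follows that $|\langle D,H\rangle|\le\frac12\|D\|_F\|H\|_F$, so
$$\|D\|_F^2+\|H\|_F^2\le2\|D+H\|_F^2.$$
Together with compactness of the frames, this shows that $\mathcal A$ is closed. Thus $\mathsf P$ is well defined.

For (a), write the error as $D+H$. Optimality gives
$$\|D+H\|_F^2\le2\langle M,D+H\rangle\le2\sqrt2\,\Psi(M)\|D+H\|_F.$$

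For (b), the matrix $D-\Pi_UD\Pi_V$ has rank at most $4d$ and is orthogonal to $\Pi_UD\Pi_V$. Apply nuclear–spectral duality and Cauchy–Schwarz.

For (c), use (B.1). We have $\|\bar U^\top\operatorname{Diag}(x)P\|_F^2\le16\lambda\|x\|_2^2$, and $\|P_i\bar V'\|_2^2\le\lambda$ by convexity. ∎

### B.2 Noise in a batch

From time $h$ onward, generate the chain from independent infinite stacks, where stack $i$ holds independent draws from $P_i$ (Billingsley, 1961). Define the batches from these stacks. They are then independent of each other and of $X_0,\dots,X_h$. A batch $Z$ of intensity $m'$ has independent entries with $m'Z_{ij}\sim\operatorname{Poisson}(m'P_{ij})$.

By Assumption 1, the total intensity is at most $5m+512T\le6m$. By Poisson tails and Lemma A.1(b), the following holds with probability at least $1-n^{-4}$: each state needs at most $12m$ departures and supplies at least $n/(16p)>12m$. Returning zero on the complement adds at most $n^{-3}$ to either risk. We may therefore analyze the estimators built from the stacks.

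**Lemma B.2 (Batch noise).** *Let $W=Z-P$ for a batch of intensity $m$. Under Assumption 1, for fixed $w$ with $\|w\|_\infty\le8/p$,*
$$\big(\mathbb E\|W\|_2^4\big)^{1/2}\lesssim\frac\Lambda m,\qquad \mathbb E\,\Psi(\operatorname{Diag}(w)W)^2\lesssim\frac{\Lambda\mathcal D}{np}.$$

*Proof.* Bandeira and van Handel (2016, Theorem 3.1) show that, for fixed $b_{ij}$ and independent standard Gaussians $\gamma_{ij}$,
$$\mathbb E\|(b_{ij}\gamma_{ij})\|_2\lesssim\max_i\Big(\sum_jb_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_ib_{ij}^2\Big)^{1/2}+\max_{i,j}|b_{ij}|\sqrt{\log p}.$$
Gaussian concentration extends this bound to the $L^4$ norm.

Subtract an independent copy from $mW$. Entry $(i,j)$ becomes a sum of $N_{ij}\sim\operatorname{Poisson}(2mP_{ij})$ independent signs. Jensen's inequality, used for this symmetrization and again to replace signs by Gaussians, gives
$$\mathbb E\|mW\|_2^4\lesssim\mathbb E\big\|\big(\sqrt{N_{ij}}\,\gamma_{ij}\big)\big\|_2^4.$$
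A maximum of at most $p^2$ Poisson variables with means at most $\nu$ has $L^2$ norm $O(\nu+\log n)$. Apply this to the entries, row sums and column sums of $N$, using (2.1). We obtain
$$\big(\mathbb E\|mW\|_2^4\big)^{1/2}\lesssim m+(m\bar p+\log n)\log n\lesssim m\Lambda.$$

For the inherited block, independence of entries gives
$$\mathbb E\|U^\top\operatorname{Diag}(w)WV\|_F^2=\frac1m\sum_{i,j}w_i^2P_{ij}\|U_i\|_2^2\|V_j\|_2^2\lesssim\frac{r\lambda}{p^2m}.$$

For the edits, one bound is $\mathbb E\|W\|_{(2k)}^2\le2k\,\mathbb E\|W\|_2^2\lesssim k\Lambda/m$. For a second bound, split the entries at $P_{ij}=1/m$. The larger entries satisfy $\mathbb EW_{ij}^4\le4P_{ij}^2/m^2$, so by Cauchy–Schwarz they contribute at most $2\sqrt{2k\rho}/m$. The smaller entries contribute $O(k\log^2n/m^2)$ by the Poisson maximum bound. This is $O(\sqrt{k\rho}/m)$ by Assumption 1.

Combining these bounds with Lemma B.1(b) and $p^2m\asymp np$ proves the lemma. Bernstein's inequality gives a third edit bound, $2k\,\mathbb E\|W\|_{\max}^2\lesssim k(\bar p\log n/m+\log^2n/m^2)$, which is the variant mentioned in Section 4. ∎

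### B.3 The list of stationary laws

**Lemma B.3 (A mixing-free candidate).** *Under Assumption 1, there is $w^*\in\mathcal W$, determined by $P,Z^{\rm pil},Z_1,\dots,Z_T$, such that*
$$\max_i\mathbb E(w_i^*-\pi_i)^2\lesssim\frac1{np}.$$

*Proof.* Let $\mathcal E$ be the event $\|Z^{\rm pil}-P\|_2\le1/16$. By Lemma B.2, $\mathbb P(\mathcal E^c)\lesssim\Lambda^2/m^2\lesssim1/m$. Since $\sigma_{J+1}(P)\le1/8$, Weyl's inequality gives on $\mathcal E$
$$\|P-K\|_2\le2\|Z^{\rm pil}-P\|_2+\tfrac18\le\tfrac14.$$

Condition on a pilot in $\mathcal E$, and run Step 2 with $\theta=K^\top\pi$. Stationarity says $\pi=\theta+(P-K)^\top\pi$. The errors $\delta_t=x_t-\pi$ therefore obey
$$\delta_t=(P-K)^\top\delta_{t-1}+(Z_t-P)^\top x_{t-1}.$$
Given the past, the last vector is centered with independent coordinates. Thus $\Sigma_t=\mathbb E\,\delta_t\delta_t^\top$ satisfies
$$\Sigma_t=(P-K)^\top\Sigma_{t-1}(P-K)+\frac1{m_t}\operatorname{Diag}\Big(\sum_iP_{ij}\,\mathbb Ex_{t-1,i}^2\Big)_{j\le p}.$$
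Use (2.1), the bound $\mathbb Ex_{t-1,i}^2\le32/p^2+2\|\Sigma_{t-1}\|_2$, and $m_t\ge512$. This gives
$$\|\Sigma_t\|_2\le\frac18\|\Sigma_{t-1}\|_2+\frac{512}{p^2m_t}.$$
Since $\|\Sigma_0\|_2\le1$ and $m_t\ge2^{t-T}m$,
$$\|\Sigma_T\|_2\le8^{-T}+\frac{512}{p^2m}\sum_{t\le T}4^{t-T}\lesssim\frac1{p^2m}.$$

If $\mathcal E$ holds and $\|\delta_T\|_2\le1$, then $\|x_T\|_2\le2$. Let $w^*$ be the clipped version of the net point nearest to $x_T$. Clipping moves no coordinate away from $\pi_i$, so $|w_i^*-\pi_i|\le|\delta_{T,i}|+1/n$.

Otherwise choose any $w^*\in\mathcal W$. By Markov's inequality this case has probability $O(1/m)$, and it has $|w_i^*-\pi_i|\le4/p$. Combining the two cases proves the lemma. ∎

### B.4 Transition matrix

*Proof of (4.1).* For $w\in\mathcal W$,
$$\operatorname{Diag}(w)Z^{\rm fit}=F+\operatorname{Diag}(w)(Z^{\rm fit}-P)+\operatorname{Diag}(w-\pi)P.$$
The last projection in Step 4 is onto a convex set containing $P$. Put $\Delta_w=\widehat P_w-P$. Lemma B.1(a) then gives
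$$\|\Delta_w\|_F\lesssim p\,\Psi\big(\operatorname{Diag}(w)(Z^{\rm fit}-P)\big)+p\,\|\operatorname{Diag}(w-\pi)P\|_F.$$
The vector $w^*$ is independent of $Z^{\rm fit}$. By Lemmas B.2 and B.3,
$$\mathbb E\|\Delta_{w^*}\|_F^2\lesssim\frac pn\Lambda\mathcal D+p^2\sum_i\|P_i\|_2^2\,\mathbb E(w_i^*-\pi_i)^2\lesssim\frac pn(\Lambda\mathcal D+\rho). \tag{B.2}$$

Now condition on everything except $W=Z^{\rm val}-P$. The index $\widehat w$ selected in Step 5 satisfies
$$\tfrac12\|\Delta_{\widehat w}\|_F^2\le\|\Delta_{w^*}\|_F^2-2\langle W,\Delta_{w^*}\rangle+\max_{w\in\mathcal W}Y_w,\qquad Y_w=2\langle W,\Delta_w\rangle-\tfrac12\|\Delta_w\|_F^2.$$
The middle term has mean zero.

Put $a=m/(8\bar p)$. Since $\|\Delta_w\|_{\max}\le\bar p$, every entry of $2a\Delta_w/m$ is at most $1/4$ in magnitude. The Poisson moment generating function and $e^x-1-x\le x^2$ for $|x|\le1$ give
$$\log\mathbb Ee^{2a\langle W,\Delta_w\rangle}\le\frac{4a^2\bar p}m\|\Delta_w\|_F^2=\frac a2\|\Delta_w\|_F^2.$$
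Thus $\mathbb Ee^{aY_w}\le1$ for every $w$, and
$$\mathbb E\max_wY_w\le\frac{\log|\mathcal W|}a\lesssim\frac pn\,\rho\,\bar p\log n.$$
Together with (B.2), this proves (4.1). ∎

### B.5 Frequency matrix

*Proof of (4.2).* Let $\widehat\pi^-=h^{-1}\sum_{t=0}^{h-1}e_{X_t}$. By Lemma A.1(b), outside an event of probability $n^{-4}$, both $\widehat\pi$ and $\widehat\pi^-$ are within $C\sqrt{\tau\log n/(np)}$ of $\pi$ in every coordinate. By Assumption 1 they are then bounded by $8/p$. The cost of returning zero is again negligible.

When $\|\widehat\pi\|_\infty\le8/p$, Lemma B.1(a) gives
$$\|\widehat F-F\|_F\le3\Psi\big(\operatorname{Diag}(\widehat\pi)(Z^{\rm fit}-P)\big)+3\Psi\big(\operatorname{Diag}(\widehat\pi-\pi)P\big).$$
Conditionally on $\widehat\pi$, the first term has second moment $O(\Lambda\mathcal D/(np))$ by Lemma B.2.

For the second term, write $\widehat\pi-\pi=\xi+\zeta$, where
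$$\xi=\frac1h\sum_{t=1}^h\big(e_{X_t}-P^\top e_{X_{t-1}}\big),\qquad \zeta=P^\top(\widehat\pi^--\pi).$$

**Martingale part.** Orthogonality of increments gives $\mathbb E\,\xi\xi^\top\preceq\operatorname{Diag}(\pi)/h$. Hence
$$\mathbb E\|U^\top\operatorname{Diag}(\xi)PV\|_F^2\lesssim\frac1{np}\sum_i\|U_i\|_2^2\|P_iV\|_2^2\le\frac{r\lambda}{np}.$$
Each $h\xi_j$ is a martingale sum with increments bounded by one. By (2.1), its predictable variation is at most $v=128h/p$ when $\|\widehat\pi^-\|_\infty\le8/p$. Freedman's (1975) inequality bounds the probability of a deviation $x$ on this event by $2\exp\{-x^2/(2v+2x)\}$. It follows that $\mathbb E\|\xi\|_\infty^2\lesssim\log n/(np)$. By Lemma B.1(b),
$$\mathbb E\,\psi(\operatorname{Diag}(\xi)P)^2\lesssim\frac{r\lambda+d\log n}{np}.$$

**Slow part.** Apply Lemma A.1(a) to each column of $P$. This gives
$$\mathbb E\|\zeta\|_2^2\lesssim\frac\tau n\sum_{i,j}\pi_iP_{ij}^2\lesssim\frac{\tau\rho}{np}.$$
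By Lemma B.1(c), $\mathbb E\,\psi(\operatorname{Diag}(\zeta)P)^2\lesssim\tau\rho\lambda/(np)$.

**Edits.** Finally,
$$\|\operatorname{Diag}(\widehat\pi-\pi)P\|_{(2k)}^2\le\min\Big\{\sum_i(\widehat\pi_i-\pi_i)^2\|P_i\|_2^2,\ 2k\|\widehat\pi-\pi\|_\infty^2\Big\}.$$
By the two parts of Lemma A.1, its expectation is at most $C\tau\min\{\rho,k\log n\}/(np)$. Adding these bounds and using $\Lambda\lesssim\log n$ proves (4.2). ∎
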